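# Optimal Outlier Removal Without Knowing the Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust $k$-Means, we discard $z$ points and cluster the rest. Jiang and Zhou showed that if every optimal cluster has at least $cz$ points, for some $c>1$, then discarding the points with the largest $K$-nearest-neighbor (KNN) scores loses only a constant factor. Their rules never look at $k$. We ask how well one set of $z$ outliers can serve *all* center sets with clusters of this size at once. For every $c\ge 9$, the optimal ratio in general metrics is exactly
$$\frac{\sqrt c+1}{\sqrt c-1}.$$
A new score, which penalizes a point for relying on neighbors that are themselves outlying, approaches this ratio in near-quadratic time. For the commonly assumed $c=3$, it improves the reduction factor from $5.98$ to $4.35$, against a lower bound of $2+\sqrt3$. In Euclidean space, we also obtain the ratio $1+(2+o(1))/\sqrt c$ in $\tilde O(nd)$ time, independently of $k$.

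## 1 Introduction

Robust $k$-Means, introduced by Charikar et al. [1], couples two decisions: which $z$ points to discard, and where to place $k$ centers. In practice these decisions are often separated. A dataset is cleaned once, and then clustered for several values of $k$.

Jiang and Zhou [2] gave this practice a theoretical basis. Following Im et al. [3], they assume that each optimal cluster has at least $cz$ points. Their rule OKMeans2 scores a point by its total distance to the neighbors of ranks $z+1,\dots,cz$ and removes the $z$ highest scorers. This reduces robust $k$-Means to standard $k$-Means within a factor $\Psi(c)$, where $\Psi(3)\approx5.98$ and $\Psi(c)=1+\Theta(c^{-1/3})$ for large $c$. They leave the tightness of their analysis open.

Their argument never uses the optimality of the centers it compares against. The removed set is therefore good for every center set with large clusters, and we call such a set *universal*. This suggests a question about all detectors: *what is the unavoidable price of committing to the outliers before the centers are chosen?*

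### 1.1 Our Contributions

**The Optimal Ratio.** Let $\alpha(c)$ be the best ratio that a universal set can guarantee on every instance, and let $F(c)=(\sqrt c+1)/(\sqrt c-1)$.

**Theorem 1.1 (Informal).** *For every $c\ge9$ we have $\alpha(c)=F(c)$. A set with ratio arbitrarily close to $F(c)$ can be computed from the pairwise distances in $\tilde O(n^2)$ time.*

For $c<9$ we do not determine $\alpha(c)$, but the same algorithm gives the improved constants in Table 1. Two further lower bounds put the theorem in context. For $c\ge10$, no monotone function of a point's KNN distances attains $F(c)$. Moreover, the leading term $2/\sqrt c$ is necessary for every deterministic rule that ignores $k$, even if the rule competes only with optimal solutions and the centers are re-optimized afterwards.

**Table 1.** Ratios for removing exactly $z$ points. Our upper bounds omit an additive $\epsilon$. Times are for inputs in $\mathbb R^d$, and lower bounds are for general metrics.

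| | $c=2$ | $3$ | $4$ | $5$ | $10$ | large $c$ | Time |
|---|---|---|---|---|---|---|---|
| OKMeans2 [2] | 9 | 5.98 | 4.84 | 4.21 | 2.96 | $1+\Theta(c^{-1/3})$ | $O(dn^2)$ |
| Theorem 4.9 | 9 | 5.83 | 4.65 | 3.74 | 2.10 | $F(c-2)$ | $\tilde O(dn)$ |
| Theorems 4.1, 4.5 | 7.5 | 4.35 | 3.47 | 2.96 | $\approx1.925$ | $F(c)$ | $\tilde O(dn^2)$ |
| Lower bound on $\alpha(c)$ | 5 | 3.73 | 3 | 2.61 | $\approx1.925$ | $F(c)$ | |

**Near-Linear Time.** The runtime in [2] is $O(dn^2)$, or $O(dkn\log n)$ with a coreset that costs another constant factor. We avoid both drawbacks.

**Theorem 1.2 (Informal).** *In $\mathbb R^d$, for constants $c>3$ and $\epsilon>0$, a universal set with ratio $F(c-2)+\epsilon$ can be found in $\tilde O(nd)$ time.*

## 2 Related Work

### 2.1 (Robust) Clustering

The closest work is [2], from which we take the problem setting and the comparison of wrongly removed with wrongly kept points across a score threshold. The earlier reduction of Im et al. [3] loses a factor $9$ for $c=3$ and discards $2z$ points. Agrawal et al. [4] give an almost lossless reduction whose runtime is exponential in $z$.

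Without any assumption on cluster sizes, Jiang [5] recently obtained a $(9+\epsilon)$-approximation for robust $k$-Means. For $c\ge9$, combining Theorem 1.1 with the $(11/3+\epsilon)$-approximation of Byrka et al. [6] gives $22/3+\epsilon$ in Euclidean space. Our lower bounds do not restrict algorithms that use $k$ to choose the outliers.

Universal clustering [7] studies the opposite order of commitment: the centers are fixed before the clients are revealed.

### 2.2 Outlier Detection and KNN

Our initial score is a multiple of the squared distance to a measure [8], which is also essentially the Krum score [9]. The upper bound in Lemma 4.2 has the form of the power distances of Buchet et al. [10]. Discounting neighbors that lie in sparse regions goes back to the reachability distance of LOF [11]. Our fast algorithm combines two established techniques: filtering by crude scores [12], and estimating KNN distances from a sample [13]. The new observation there is that the clustering objective never requires refining more than $\tilde O(z)$ scores.

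## 3 Preliminaries

### 3.1 Problem Definition

**Clustering with Outliers.** Let $X$ be a multiset of $n$ points in a metric space $(\mathcal M,d)$, and let $z\ge1$. For $S\subseteq X$ and a finite nonempty $C\subseteq\mathcal M$, write $f(S,C)=\sum_{x\in S}d(x,C)^2$. The *outliers* of $C$ are the $z$ points farthest from $C$. The other points are its *inliers*, and their cost is $f_z(X,C)$. Assigning each inlier to a nearest center defines the *clusters*. We call $C$ *$c$-large* if, for some way of breaking ties, every center has a cluster of at least $cz$ points.

**Universal Outliers.** A set $O\subseteq X$ with $|O|=z$ is *$\alpha$-universal* if
$$f(X\setminus O,C)\le\alpha\, f_z(X,C)\qquad\text{for every $c$-large } C,\text{ of any cardinality.}$$
We let $\alpha(c)$ be the infimum of the values $\alpha$ for which every instance $(\mathcal M,X,z)$ has such a set.

An $\alpha$-universal set gives an $\alpha$-approximate reduction in the sense of [2], simultaneously for every $k$ that has a $c$-large optimum. That is, any $\beta$-approximate $k$-Means solution on $X\setminus O$ is an $\alpha\beta$-approximate robust solution on $X$.

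### 3.2 Notations

Let $c>1$ and $L=\lceil cz\rceil$. We assume $n\ge L+z$, since otherwise no center set is $c$-large. Let $\rho_i(v)$ be the distance from $v\in\mathcal M$ to its $i$-th nearest point of $X$, where a data point is its own first neighbor. Write $u_+=\max\{u,0\}$.

Given $O$ and a $c$-large $C$ with outlier set $Z$, define
$$Y=O\setminus Z,\qquad Z'=Z\setminus O,\qquad P=X\setminus(O\cup Z).$$
These are the removed inliers, the kept outliers and the kept inliers. We have $|Y|=|Z'|=\mu z$ for some $\mu\le1$. We assume $\mu>0$, as the ratio is $1$ otherwise. Put $\varphi(x)=d(x,C)$ and $\bar f(S)=f(S,C)/z$. Our task is to compare $\bar f(Z')+\bar f(P)$ with $\bar f(Y)+\bar f(P)$.

We repeatedly use Cauchy–Schwarz in the form
$$(s+t)^2\le\Big(\frac1A+\frac1B\Big)(As^2+Bt^2)\qquad(A,B>0).\tag{1}$$

## 4 Main Results

We first define and analyze the new score. We then prove the matching lower bound and present the near-linear algorithm.

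### 4.1 A Self-Consistent Variant of KNN

**Theorem 4.1 (Restatement of Theorem 1.1).** *For $c\ge9$, every instance has an $F(c)$-universal set, and $\alpha(c)=F(c)$. Given the pairwise distances in $X$ and $\epsilon$ with $1/\epsilon\in\mathbb N$, a $(1+6\epsilon)F(c)$-universal set can be computed deterministically in $O(\epsilon^{-2}n^2\log n\log c)$ time.*

The score asks how cheaply $x$ could be attached to an imaginary center that has $K$ data points around it. The danger is that outliers may vouch for each other. We therefore insist that a point with a high score be far from every cheap imaginary center.

Fix an integer $K\in[1,L]$ and a weight $a\ge1$, and set $\kappa(v)=\frac1z\sum_{i\le K}\rho_i(v)^2$. Given scores $r:X\to\mathbb R_{\ge0}$, a point $x\in X$ and reals $t,\theta\ge0$, define $\psi_w\ge0$ for each $w\in X$ by
$$\psi_w^2=\max\Big\{(d(x,w)-t)_+^2,\ \frac{r(w)-\theta}{a}\Big\}.\tag{2}$$
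The pair $(t,\theta)$ is a *witness* for $x$ if the $K$ smallest numbers $\psi_w^2$ sum to at most $z\theta$. Its *value* is $at^2+\theta$. One should read $t$ and $\psi_w$ as the distances from the imaginary center to $x$ and to $w$. A witness remains a witness when $t$ or $\theta$ increases.

> **Algorithm 1** (input $X,z$; parameters $K,a,\epsilon$)
>
> 1. Set $r(x)\gets\kappa(x)\big/\big(1+\frac{K}{az}\big)$ for every $x\in X$.
> 2. Call $x$ *settled* if it has a witness of value $(1+2\epsilon)r(x)$ in which $at^2$ is an integer multiple of $\epsilon r(x)$. While some $x$ is not settled, set $r(x)\gets(1+\epsilon)r(x)$.
> 3. Return the set $O$ of the $z$ points with the largest scores.

**Lemma 4.2.** *Throughout Algorithm 1,*
$$r(x)\le a\,d(x,v)^2+\kappa(v)\qquad\text{for all }x\in X,\ v\in\mathcal M.\tag{3}$$
*The algorithm terminates in $O(\epsilon^{-2}n^2\log n\log(2c))$ time.*

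*Proof.* Let $t=d(x,v)$, and let $N$ consist of the $K$ points nearest to $v$. By (1),
$$\kappa(x)\le\frac1z\sum_{w\in N}(t+d(v,w))^2\le\Big(1+\frac K{az}\Big)\big(at^2+\kappa(v)\big),$$
so (3) holds initially.

Suppose (3) holds at some step. With $\theta=\kappa(v)$, both terms in (2) are at most $d(v,w)^2$, the first by the triangle inequality and the second by (3). Hence $(t,\kappa(v))$ is a witness for $x$. If its value is at most $(1+\epsilon)r(x)$, then $x$ is settled: round $at^2$ up to a multiple of $\epsilon r(x)$, and raise $\theta$ until the value is $(1+2\epsilon)r(x)$. An unsettled $x$ therefore satisfies $(1+\epsilon)r(x)<at^2+\kappa(v)$, so its update preserves (3).

Now take $v=x$. A point with $\kappa(x)=0$ is always settled. Any other point keeps $r(x)\le\kappa(x)$, so it is updated $O(\epsilon^{-1}\log(2c))$ times. For each point and each of its $O(1/\epsilon)$ candidate witnesses, store the numbers (2) in a balanced search tree with subtree sizes and sums. An update rebuilds $O(1/\epsilon)$ trees and changes one entry in each other tree, which takes $O(\epsilon^{-1}n\log n)$ time. ∎

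From now on $r$ denotes the final scores, and $T=\min_{x\in O}r(x)$. Thus $r\ge T$ on $O$ and $r\le T$ outside $O$. The next lemma shows that removed inliers are expensive for $C$.

**Lemma 4.3.** *We have $\mu T\le(a+1)\bar f(Y)+\bar f(P)$. If $K\le L-z$, then $\mu T\le a\bar f(Y)+\bar f(P)$.*

*Proof.* Let $y\in Y$ have center $v\in C$. By (3), $T\le a\varphi(y)^2+\kappa(v)$. The cluster of $v$ has at least $K$ points, so $\kappa(v)\le\bar f(Y)+\bar f(P)$. If $K\le L-z$, then the cluster has at least $K$ points in $P$, so $\kappa(v)\le\bar f(P)$. Sum over $y\in Y$, divide by $z$, and use $\mu\le1$. ∎

The following lemma shows that kept outliers are cheap. Write $h_p=p/(1+p)$.

**Lemma 4.4.** *Let $p,q\ge0$, $\gamma>0$ and $B\subseteq Z\cup Y$. Suppose that for every $N\subseteq X$ of size $K$ and all $t,\Delta\ge0$,*
$$\frac{(t+\Delta)^2}{\gamma}\le\Big(a+\frac{|N\cap B|}{z}\Big)t^2+\frac{h_p|N\cap P|+h_q|(N\cap Y)\setminus B|}{z}\,\Delta^2.\tag{4}$$
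*Then $\bar f(Z')/\gamma\le(1+6\epsilon)\mu T+p\bar f(P)+q\bar f(Y)$.*

*Proof.* Choose $o\in Z'$ maximizing $\varphi(o)^2/\gamma-r(o)$, and call this maximum $E$. Let
$$S=\frac1z\sum_{w\in Z'}(T-r(w))\ge0 .$$
Since $o$ is settled, it has a witness $(t,\theta)$ with
$$at^2+\theta\le r(o)+2\epsilon T\le(1+2\epsilon)T.\tag{5}$$
Let $N$ index the $K$ smallest numbers $\psi_w$ of this witness, and put $\Delta=(\varphi(o)-t)_+$. We bound $\psi_w$ from below in two ways.

First, $\varphi(o)\le d(o,w)+\varphi(w)\le t+\psi_w+\varphi(w)$, so $\psi_w+\varphi(w)\ge\Delta$. By (1),
$$\psi_w^2\ge h_p\Delta^2-p\,\varphi(w)^2,\tag{6}$$
and the same holds with $q$ in place of $p$. (The inequality is trivial when the parameter is zero.)

Second, (2), (5) and $a\ge1$ give
$$\psi_w^2\ge t^2+\frac{r(w)-(1+2\epsilon)T}{a}\ge t^2-(T-r(w))_+-2\epsilon T.$$
We have $|B|\le2z$, and the only points of $B$ that can score below $T$ lie in $Z'$. Therefore
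$$\frac1z\sum_{w\in N\cap B}\psi_w^2\ge\frac{|N\cap B|}{z}t^2-S-4\epsilon T.\tag{7}$$

Now bound $\theta\ge\frac1z\sum_{w\in N}\psi_w^2$ using (6) on $N\cap P$, its $q$-version on $(N\cap Y)\setminus B$, and (7) on $N\cap B$. These three sets are disjoint. By (4) and $t+\Delta\ge\varphi(o)$,
$$at^2+\theta\ge\frac{\varphi(o)^2}{\gamma}-p\bar f(P)-q\bar f(Y)-S-4\epsilon T.$$
Together with (5), this yields $E\le p\bar f(P)+q\bar f(Y)+S+6\epsilon T$. By the choice of $o$,
$$\frac{\bar f(Z')}{\gamma}\le\frac1z\sum_{w\in Z'}\big(E+r(w)\big)=\mu E+\mu T-S.$$
Substituting the bound on $E$ and using $\mu\le1$ proves the lemma. ∎

The cancellation of $S$ is the purpose of the second term in (2). Whatever one kept outlier gains from the low scores of the others is repaid in the bound on their cost.

**Proof of the upper bound in Theorem 4.1.** As $F$ is decreasing, we may replace $c$ by $L/z$. Let $b=\sqrt c\ge3$, and run Algorithm 1 with $K=L-z$ and $a=b+1$. We apply Lemma 4.4 with $p=1$, $q=0$, $\gamma=1/(b-1)$ and $B=Z\cup Y=X\setminus P$. Writing $j=|N\cap B|/z\in[0,2]$, condition (4) becomes
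$$(b-1)(t+\Delta)^2\le(b+1+j)\,t^2+\frac{b^2-1-j}{2}\,\Delta^2 .$$
This is affine in $j$, so it suffices to check $j=0$ and $j=2$. By (1), these cases follow from
$$\frac1{b+1}+\frac2{b^2-1}=\frac1{b-1}\qquad\text{and}\qquad\frac1{b+3}+\frac2{b^2-3}\le\frac1{b-1}.$$
The second inequality is equivalent to $(b-3)(b+1)\ge0$. Lemmas 4.3 and 4.4 now give
$$(b-1)\bar f(Z')\le(1+6\epsilon)\big((b+1)\bar f(Y)+2\bar f(P)\big).$$
Adding $(b-1)\bar f(P)$ to both sides shows that $O$ is $(1+6\epsilon)F(c)$-universal. There are finitely many possible outputs, so one of them occurs for arbitrarily small $\epsilon$. That set is $F(c)$-universal. ∎

### 4.2 Smaller Clusters

For small $c$ we use all $L$ neighbors, and charge those in $Y$ to their own cost.

**Theorem 4.5.** *Let $c>1$, $a\ge1$ and $p\ge q>0$ satisfy $H:=(c-2)h_p+h_q>0$. Put*
$$\gamma=\max\Big\{\frac1{a+1}+\frac1H,\ \frac1a+\frac1{H+h_p}\Big\},\qquad R=\max\{\gamma(a+1+q),\ 1+\gamma(1+p)\}.$$
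*Then Algorithm 1 with $K=L$ returns a $(1+6\epsilon)R$-universal set.*

*Proof.* Take $B=Z$ and $j=|N\cap Z|/z\in[0,1]$. Since $|N\cap Y|\le z$ and $h_q\le h_p$, the right side of (4) is at least $(a+j)t^2+(H+(1-j)h_p)\Delta^2$. By (1), this is at least $(t+\Delta)^2/\gamma$ for $j\in\{0,1\}$, and hence for all $j\in[0,1]$. Lemmas 4.3 and 4.4 give
$$\bar f(Z')\le(1+6\epsilon)\,\gamma\,\big((a+1+q)\bar f(Y)+(1+p)\bar f(P)\big).$$
Adding $\bar f(P)$ completes the proof. ∎

The following choices give the entries of Table 1.

| $c$ | $(a,p,q)$ | $\gamma\le$ | $R\le$ |
|---|---|---|---|
| 2 | $(1,\ 1,\ 1)$ | 2.5 | 7.5 |
| 3 | $(1.2,\ 1.2,\ 0.7)$ | 1.5 | 4.35 |
| 4 | $(1.8,\ 1.3,\ 0.5)$ | 1.05 | 3.47 |
| 5 | $(2.4,\ 1.4,\ 0.2)$ | 49/60 | 2.96 |

### 4.3 Lower Bounds

The next theorem completes the proof of Theorem 4.1.

**Theorem 4.6.** *We have $\alpha(c)\ge F(c)$ for $c=3$ and for all $c\ge4$. Moreover, $\alpha(c)\ge1+8/c$ for all $c>1$.*

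*Proof.* For each possible $O$ we add one point $v$ to the space and take $C=\{v\}$. The added points coexist in one metric space, in which distances between them are shortest paths through $X$.

Fix $\lambda\ge1$. Let $X$ consist of $L-z$ points at a hub and $2z$ leaves. The leaves are at distance $\lambda+1$ from the hub and $2\lambda$ from each other. Given $O$, choose a set $Z$ of $z$ leaves outside $O$. Place $v$ at distance $1$ from the hub, $\lambda+2$ from each point of $Z$, and $\lambda$ from the other leaves. All triangle inequalities hold because $\lambda\ge1$.

The set $\{v\}$ is $c$-large, and its robust cost is $z\lambda^2+L-z$. Removing $O$ keeps all of $Z$ and saves at most $z\lambda^2$. Letting $z\to\infty$, we obtain
$$\alpha(c)\ge\frac{(\lambda+2)^2+c-1}{\lambda^2+c-1}.$$
This equals $1+8/c$ at $\lambda=1$. It equals $F(c)$ at $\lambda=\sqrt c-1$, which is allowed when $c\ge4$.

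For $c=3$, take $z=1$ and two pairs of points, with distance $2$ within a pair and $\sqrt3$ across pairs. Place $v$ at distance $\sqrt3-1$ from the removed point, $\sqrt3+1$ from its partner, and $1$ from the other two points. This is a metric, and the ratio is $\frac{(\sqrt3+1)^2+2}{(\sqrt3-1)^2+2}=F(3)$. ∎

The two refinements below are proved in Appendix B.1. The first covers both rules of [2].

**Theorem 4.7.** *Let $c\ge10$. Suppose a rule removes the $z$ highest scorers, where the score is a nondecreasing function of $(\rho_1(x),\dots,\rho_n(x))$ and ties may be broken adversarially. Then it cannot guarantee an $\alpha$-universal set for any $\alpha<F(c-1)$.*

**Theorem 4.8.** *Suppose a deterministic rule sees $X$, $z$ and a set of candidate centers, but not $k$. Then for some instance and some $k$ with a $c$-large optimum, the optimal $k$-Means cost of $X\setminus O$ is at least $1+(2-o(1))/\sqrt c$ times the robust optimum, as $c\to\infty$.*

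### 4.4 Sampling and Runtime Analysis

**Theorem 4.9 (Restatement of Theorem 1.2).** *Fix $c>1$ and $\epsilon>0$. Let $\mathcal M=\mathbb R^d$, and let the points of $X$ have integer coordinates in $[1,\Gamma]$. There is a randomized algorithm running in $nd\cdot\mathrm{polylog}(nd\Gamma)$ time whose output is, with high probability, $\big((1+2/\sqrt{c-1})^2+\epsilon\big)$-universal. For $c>3$, the same holds with ratio $F(c-2)+\epsilon$.*

The algorithm averages KNN distances over a window of ranks $(e,e']$. We use $(e,e')=(z,L)$ for the first ratio and $(e,e')=(2z,L-z)$ for the second. Let $\delta=\delta(c,\epsilon)\in(0,1)$ be a small constant, and let $h=\lfloor\delta z\rfloor$.

> **Algorithm 2**
>
> 1. For every $x$, compute $u(x)$ with $\rho_{L-h}(x)\le u(x)\le A\,\rho_{L-h}(x)$, where $A=O(\log^{3/2}n)$.
> 2. Let $M=z+\lceil4(c+1)A^2z/\delta^3\rceil$. The $\min\{M,n\}$ points with the largest $u(x)$ are the *candidates*.
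> 3. For each candidate $x$, let $s(x)$ be the average, over $e+h<i\le e'-h$, of estimates $\tilde\rho_i(x)\in[\rho_{i-h}(x),\rho_{i+h}(x)]$.
> 4. Return the $z$ candidates with the largest $s(x)$.

Filtering is safe because a non-candidate is outscored by many inliers, which makes its score negligible compared with the clustering cost. Each of the $\tilde O(z)$ candidates then needs only $\tilde O(n/z)$ sampled distances. The proof is deferred to Appendix B.2.

## 5 Conclusion

For $c\ge9$, choosing the outliers before the centers costs exactly a factor $(\sqrt c+1)/(\sqrt c-1)$ in the worst case. This factor is reached by letting the scores of neighbors influence one another. In Euclidean space, a trimmed KNN average achieves the same leading term in near-linear time.

# Appendix

## A Future Work

1. **The range $c<9$.** Is $\alpha(3)=2+\sqrt3$? We only know $2+\sqrt3\le\alpha(3)\le4.35$.
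2. **Euclidean space.** Our lower bounds use general metrics, and the Euclidean optimum may be smaller.
3. **Experiments.** We have not evaluated either algorithm empirically.

## B Deferred Proofs

### B.1 Proofs of Theorems 4.7 and 4.8

**Proof of Theorem 4.7.** Let $\lambda=\sqrt{c-1}-1\ge2$. Take $z+1$ rays glued at a point $v$, with the path metric. Put $z-1$ points at $v$. On each of the first $z$ rays, put one *leaf* at distance $\lambda$ from $v$. On the last ray, put $L-2z+1$ points at distance $1$ and $z$ *far* points at distance $\lambda+2$. The sorted distance lists are as follows.

| Ranks | first $z$ | next $L-2z+1$ | next $z-1$ | last $z$ |
|---|---|---|---|---|
| far point | $0$ | $\lambda+1$ | $\lambda+2$ | $2\lambda+2$ |
| leaf | $0,\lambda,\dots,\lambda$ | $\lambda+1$ | $2\lambda$ | $2\lambda+2$ |

Each of the $z$ leaves scores at least as high as each far point, so the rule may keep all far points. The set $\{v\}$ is $c$-large, and removing $z$ of its inliers saves at most $z\lambda^2$. As $z\to\infty$, the resulting lower bound on the ratio tends to $\frac{(\lambda+2)^2+c-2}{\lambda^2+c-2}=F(c-1)$. ∎

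**Proof of Theorem 4.8.** By increasing $c$ by a factor $1+o(1)$, assume $c=m^6$ for a large integer $m$. Let $b=m^3$ and $z=1$. The space is the real line with a branch attached at $+1$. There are four candidate centers: $v_\pm=\pm1$ on the line, and $w,w'$ at depths $2$ and $2+1/m$ on the branch. The data are:

- one point at each of $\pm b$, together with $c$ points at $0$ and $b$ points at $-1$;
- $4m^4$ points at depth $1$, together with $c$ points at $w$ and $c^2$ points at $w'$.

A solution costs at least $(3-o(1))c$ if it omits $w'$, omits both $v_\pm$, or keeps both $\pm b$. The other solutions have the following costs, where $V=c+(b-1)^2+4m^4=(2+o(1))c$.

| Centers | keeps $+b$ | keeps $-b$ |
|---|---|---|
| $w',v_+$ | $V+m^4+4b$ | $V+m^4+8b$ |
| $w',v_-$ | $\ge V+m^4+12b$ | $\ge V+m^4+8b$ |
| $w',w,v_-$ | $V+4b$ | $V$ |
| $w',w,v_+$ | $V+4b$ | $V+8b$ |
| $w',v_+,v_-$ | $V+m^4$ | $V+m^4$ |

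The optima for $k=2$ and $k=3$ are in the first and third rows, and both are $c$-large. Keeping $-b$ loses at least $4b$ when $k=2$, and keeping $+b$ loses at least $4b$ when $k=3$. The rule keeps at least one of these points, so its ratio is at least $1+4b/((2+o(1))c)$. ∎

### B.2 Proof of Theorem 4.9

Let $Q=Y\cup P$ for the window $(z,L]$, and $Q=P$ for the window $(2z,L-z]$. In both cases $|X\setminus Q|\le e$, and each cluster has at least $e'$ points in $Q$. Let $\varphi_1\ge\varphi_2\ge\cdots$ be the values of $\varphi$ on $Q$. Put $W=e'-e-2h$, which is positive for small $\delta$, and $\sigma=\frac1W\sum_{i\le W}\varphi_i$.

**Lemma B.1.** *For every $x\in X$, any average $s(x)$ formed as in Step 3 satisfies $|s(x)-\varphi(x)|\le\sigma$.*

*Proof.* Let $e<i\le e'$. At least $i-e$ of the $i$ nearest neighbors of $x$ lie in $Q$, so one of them has $\varphi$-value at most $\varphi_{i-e}$. Next, consider the center nearest to $x$. Its cluster has at least $e'$ points in $Q$, and at most $e'-i$ of them have value above $\varphi_{e'-i+1}$. So at least $i$ points lie within distance $\varphi_{e'-i+1}$ of this center. The triangle inequality gives
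$$\varphi(x)-\varphi_{i-e}\le\rho_i(x)\le\varphi(x)+\varphi_{e'-i+1}.$$
Apply the left inequality at rank $i-h$ and the right one at rank $i+h$, and average over $e+h<i\le e'-h$. On both sides the indices of $\varphi$ run through $1,\dots,W$. ∎

Let $u^*$ be the largest value of $u$ on a non-candidate, or $0$ if there is none.

**Lemma B.2.** *We have $z(u^*)^2\le\delta^2f_z(X,C)$.*

*Proof.* Consider a cluster $U$, and let $\tau$ be its $(L-h)$-th smallest $\varphi$-value. Then $(|U|-L+h+1)\tau^2\le f(U,C)$. Since $|U|\ge L\ge h+1$, this gives $|U|\tau^2\le\frac L{h+1}f(U,C)$. Every $x\in U$ has $\rho_{L-h}(x)\le\varphi(x)+\tau$. Summing over all clusters,
$$\sum_{x\in Y\cup P}u(x)^2\le A^2\Big(2+\frac{2L}{h+1}\Big)f_z(X,C)\le\frac{4(c+1)A^2}{\delta}f_z(X,C).$$
If a non-candidate exists, then at least $M-z$ inliers have $u(x)\ge u^*$. The claim follows from the choice of $M$. ∎

**Approximation ratio.** Let $o\in Z'$ and $y\in Y$. If $o$ is a candidate, then $s(o)\le s(y)$, and Lemma B.1 gives $\varphi(o)\le\varphi(y)+2\sigma$. Otherwise, Lemma B.1 applied with exact distances gives $\varphi(o)\le\rho_{L-h}(o)+\sigma\le u^*+\sigma$. In both cases
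$$\varphi(o)\le\varphi(y)+2\sigma+u^*.$$

Let $\omega=c-1$ for the first window and $\omega=c-3$ for the second. Then $W\ge(\omega-2\delta)z$, so $\sigma^2\le\bar f(Q)/(\omega-2\delta)$. Match $Z'$ with $Y$ arbitrarily. Minkowski's inequality and Lemma B.2 yield
$$\sqrt{\bar f(Z')}\le\sqrt{\bar f(Y)}+\frac2{\sqrt\omega}\sqrt{\bar f(Q)}+O_c(\delta)\sqrt{\bar f(Y\cup P)}.$$

For the first window $Q=Y\cup P$, and therefore
$$\sqrt{\bar f(Z'\cup P)}\le\Big(1+\frac2{\sqrt{c-1}}+O_c(\delta)\Big)\sqrt{\bar f(Y\cup P)}.$$

For the second window $Q=P$. Let $b=\sqrt{c-2}$, so that $\omega=b^2-1$. By (1),
$$\Big(\sqrt{\bar f(Y)}+\frac2{\sqrt\omega}\sqrt{\bar f(P)}\Big)^2\le\frac{(b+1)\bar f(Y)+2\bar f(P)}{b-1}.$$
Adding $\bar f(P)$ gives the ratio $F(c-2)+O_c(\delta)$. Both claimed ratios follow for sufficiently small $\delta$.

**Implementing Step 1.** Set $u(x)=0$ if $x$ has multiplicity at least $L-h$. By the Johnson–Lindenstrauss lemma [14], a suitably scaled random linear map to $m=O(\log n)$ dimensions multiplies every distance in $X$ by a factor in $[1,2]$, with high probability. For each power of two $\ell\in[1,4\Gamma\sqrt d]$, hash the images into $O(\log n)$ independently shifted grids of side $4m\ell$. For each remaining $x$, let $u(x)$ be the least cell diameter $4m^{3/2}\ell$ for which some cell contains the image of $x$ and at least $L-h$ images in total.

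The map does not contract distances, so $u(x)\ge\rho_{L-h}(x)$. Conversely, take $\ell\in[2\rho_{L-h}(x),4\rho_{L-h}(x))$. A random grid cuts the ball of radius $\ell$ around the image of $x$ with probability at most $m\cdot2\ell/(4m\ell)=1/2$. With high probability some grid leaves it uncut, so we may take $A=16m^{3/2}$. This step takes $\tilde O(nd)$ time.

**Implementing Step 3.** If $z\le1/\delta$, there are $O(\log^3n)$ candidates, and we compute their scores exactly. Otherwise $h\ge\delta z/2$. Draw $J=\Theta(nL\log n/h^2)=O((n/z)\log n)$ independent uniform points of $X$, and let $\tilde\rho_i(x)$ be the $\lceil iJ/n\rceil$-th smallest distance from $x$ to this sample.

By Chernoff bounds, except with probability $e^{-\Omega(h^2J/(nL))}$, fewer than $iJ/n$ samples lie among the first $i-h$ neighbors of $x$, and at least $iJ/n$ lie among the first $i+h$. A union bound over $x$ and $i$ gives all the required estimates. Each score is a weighted average of $J$ sorted distances, so this step takes $\tilde O(MJd)=\tilde O(nd)$ time.

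None of the random events involves $C$, so the guarantee holds for all $c$-large $C$ simultaneously. ∎

## C Extension to $k$-Median

For unsquared distances, Lemma B.1 shows that the original rule of Jiang and Zhou is already optimal for odd $c$. For example, their ratio $2.15$ at $c=3$ improves to the tight value $2$.

**Theorem C.1.** *For the $k$-Median cost, removing the $z$ points with the largest $\sum_{z<i\le L}\rho_i(x)$ gives a $\frac{c+1}{c-1}$-universal set. For every odd integer $c\ge3$, no smaller ratio is possible.*

*Proof.* Apply Lemma B.1 with the window $(z,L]$ and $h=0$. It gives $\varphi(o)\le\varphi(y)+2\sigma$ for all $o\in Z'$ and $y\in Y$, where $\sigma$ is at most the robust $k$-Median cost divided by $(c-1)z$. Summing over at most $z$ matched pairs proves the upper bound.

For the lower bound, take $z=1$ and $(c+1)/2$ pairs of points, with distance $2$ within a pair and $1$ across pairs. Use the removed point as the only center. Its cluster has $c$ points and its robust cost is $c-1$, while the points that were kept cost $c+1$. ∎
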